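\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Price of Carryover in Panel Experiments\\ with Population Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population interference and carryover effects each reduce the precision of a panel experiment. Existing guarantees suggest that their costs multiply, so that carryover lasting $m$ periods merely shortens the experiment by a factor of $m$. We show that this is false in general and determine how far it can fail, allowing all estimators and all designs, including adaptive ones. For every interference structure, lags beyond the first only rescale time. The first lag, however, can inflate the minimax mean squared error by a further factor of order $\min\{(nD)^{1/6},(n/D)^{1/2}\}$, where $n$ is the number of units and $D$ is the optimal design effect without carryover. We construct designs that never lose more than this factor. We also prove that the loss is unavoidable for every $n$ and $D$: up to a constant for general exposure mappings, and up to one logarithm for the total effect on an undirected network. In particular, there are networks on which $T$ periods give the parametric risk $1/(nT)$, while one period of carryover raises it to about $1/(n^{5/6}T)$. The costs do multiply whenever some rate-optimal one-period design has exposure probabilities bounded away from zero.
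\end{abstract}

\section{Introduction}

A panel experiment randomizes the same $n$ units over $T$ periods. Two things limit what it can reveal. Under population interference, a unit responds to the treatments of others, so only certain sets of units can be placed in the exposures of interest together. Under carryover, a unit responds to past treatments, so an exposure must be held for some time before the outcome of interest appears. Experiments on social networks and marketplaces commonly face both.

For experiments with one period, Aronow and Samii (2017) describe interference through exposure mappings. Designs adapted to a network include graph cluster randomization (Ugander et al., 2013) and the conflict graph design (Kandiros et al., 2024). Kandiros, Harshaw and S\"avje (2026) and Karwa and Airoldi (2026) study the minimax risk over all designs and estimators, which measures the difficulty of the network itself.

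For carryover without population interference, Bojinov, Simchi-Levi and Zhao (2023) show that the best regular switchback design re-randomizes about once every $m$ periods, where $m$ is the order of the carryover. Designs for both complications have been developed by Ni, Bojinov and Zhao (2023), Jia, Kallus and Yu (2023), Yu, Ma and Liu (2025) and Chen et al.\ (2026). In particular, Jia, Kallus and Yu bound the error of a clustered switchback by essentially the product of a spatial factor and a temporal factor. This suggests a \emph{product rule}: on any network, $T$ periods with carryover are worth about as much as $T/m$ periods without it.

Han, Bojinov and Basse (2021) asked whether a temporal dimension eases the problem of population interference or aggravates it. Their central limit theorems allow more interference as $T$ grows if there is no carryover. With carryover, their general theorem needs much stronger conditions, and they conclude that carryover makes matters worse. Their results, like the bounds of product form, concern particular procedures. They leave open whether the two complications interact in a way that no procedure can avoid.

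We answer this question in terms of the minimax risk $R_m(T)$ for an effect averaged over units and periods. We first treat experiments without carryover, where independent repetition of one design with a linear estimator is optimal up to a constant (Section~\ref{sec:pure}). This gives a benchmark, along with a form of the optimal procedure that we can modify.

We then turn to carryover (Section~\ref{sec:mixed}). Write $S=\lceil T/m\rceil$ and $D=nSR_0(S)$. For every interference structure we prove
\begin{equation}\label{eq:intro}
\frac14\le\frac{R_m(T)}{R_0(S)}\le C\min\bigl\{S,\ (nD)^{1/6},\ (n/D)^{1/2}\bigr\}.
\end{equation}
We show that the right side is attained over the whole range of $n$, $D$ and $S$. The product rule can therefore fail by a factor of order $n^{1/4}$, and by no more. On the networks that we construct, informative assignments are plentiful, but one cannot pass between substantially different ones without a period in which one arm is almost unobserved. To our knowledge, neither the failure of the product rule nor an upper bound such as \eqref{eq:intro} was known.

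Section~\ref{sec:setup} gives the setup and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Setup}\label{sec:setup}

\subsection{Assignments and exposure mappings}

In period $t\in\{1,\dots,T\}$ the experimenter chooses an assignment $W_t\in\{0,1\}^n$. Each unit $i$ has a known one-period exposure mapping $g_i:\{0,1\}^n\to\Delta$. We fix two distinct exposures $k,k'\in\Delta$ that lie in the range of every $g_i$, and call $(g_1,\dots,g_n,k,k')$ an \emph{interference structure}. No sparsity or overlap condition is imposed.

\begin{assumption}[Carryover of order $m$]\label{as:carry}
The potential outcome $Y_{i,t}(w_1,\dots,w_T)$ depends on the assignments only through the exposures $g_i(w_s)$ with $\max(1,t-m)\le s\le t$.
\end{assumption}

\begin{assumption}[Bounded outcomes]\label{as:bound}
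All potential outcomes are fixed numbers in $[-1,1]$.
\end{assumption}

The order $m$ is known, and $m=0$ means that there is no carryover. Assumption~\ref{as:carry} is a case of the locally effective assignments of Han, Bojinov and Basse (2021), with their $p$ equal to $m+1$.

\subsection{Causal effects}

The estimand is the average temporal exposure contrast between the two sustained exposures,
\[
\bar\tau=\frac1{nT}\sum_{t=1}^T\sum_{i=1}^n\bigl\{Y_{i,t}(k,\dots,k)-Y_{i,t}(k',\dots,k')\bigr\}.
\]

\begin{example}[Total effect on a network]\label{ex:total}
Given an undirected graph on the units, let $g_i(w)$ record the treatments of $i$ and its neighbors. Let $k$ mean that all of them are treated and $k'$ that none is. Then $\bar\tau$ compares always treating everyone with never treating anyone. Our results are unchanged if $g_i$ records only the unit's own treatment and the fraction of treated neighbors.
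\end{example}

\subsection{Procedures and minimax risk}

A \emph{procedure} draws a random seed $U$ and chooses each $W_t$ as a function of $U$ and the outcomes observed before period $t$. It then reports an estimate $\hat\tau$, which is any function of $U$ and the observed outcomes.

\begin{definition}[Minimax risk and design effect]
Let $R_m(T)=\inf\sup\E(\hat\tau-\bar\tau)^2$, where the infimum is over procedures and the supremum is over potential outcomes satisfying Assumptions~\ref{as:carry} and~\ref{as:bound}. The design effect is $D(T)=nT\,R_0(T)$.
\end{definition}

We call the $2n$ pairs in $\cC=\{1,\dots,n\}\times\{k,k'\}$ \emph{cells}. Define $y_t\in[-1,1]^{\cC}$ by $y_{(i,k),t}=Y_{i,t}(k,\dots,k)$ and $y_{(i,k'),t}=-Y_{i,t}(k',\dots,k')$. Estimating $\bar\tau$ amounts to estimating the total
\[
\Theta=nT\bar\tau=\sum_{t=1}^T\ip{\one}{y_t}.
\]
Let $O(w)=\{(i,e)\in\cC:g_i(w)=e\}$. Period $t$ reveals the coordinates of $y_t$ in
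\[
O_t=\bigcap_{s=\max(1,t-m)}^{t}O(W_s).
\]
The other potential outcomes do not affect the minimax risk. They may all be zero, and a procedure can always replace them by zeros. We therefore work with $y_1,\dots,y_T$ alone. Since $O_t$ shrinks as $m$ grows, $R_m(T)$ is nondecreasing in $m$.

\section{Panel experiments without carryover effects}\label{sec:pure}

\begin{definition}[Plan]
A plan is the joint law of a random assignment $Z$ and a square-integrable weight vector $\xi\in\mathbb R^{\cC}$ that vanishes outside $O(Z)$. Its bias and variance parameters are
\[
B=\|\E\xi-\one\|_1,\qquad Q=\min\Bigl\{\sum_a\lambda_a:\ \Cov(\xi)\preceq\diag(\lambda)\Bigr\}.
\]
Let $\Phi(T)$ be the infimum of $Q+TB^2$ over all plans.
\end{definition}

For $y\in[-1,1]^{\cC}$, the estimator $\ip{\xi}{y}$ of $\ip{\one}{y}$ has absolute bias at most $B$ and variance at most $Q$. Horvitz--Thompson weights have $B=0$. We may always assume that
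\begin{equation}\label{eq:normal}
p:=\E\xi\in[0,1]^{\cC}.
\end{equation}
Indeed, dividing $\xi_a$ by $p_a$ when $p_a>1$, and replacing it by zero when $p_a<0$, increases neither $B$ nor $Q$.

\begin{theorem}\label{thm:pure}
For every interference structure and every $T$,
\[
\frac{\Phi(T)}{32\,n^2T}\le R_0(T)\le\frac{\Phi(T)}{n^2T},\qquad 1\le D(T)\le4n.
\]
\end{theorem}

The upper bound comes from drawing independently from one plan in each period. Thus dependence across time, adaptivity and nonlinear estimation together gain at most a constant factor.

Theorem~\ref{thm:pure} serves as a tool for the next section. Near-optimality of linear or additive estimators is a familiar theme (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Chen, Valiant and Valiant (2020) use the same kind of semidefinite bound for worst-case mean estimation. The Gaussian projection in our proof goes back to Rietz (1974); see also Nesterov (1998).

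\section{Panel experiments with carryover effects}\label{sec:mixed}

\subsection{Reduction to one lag}

\begin{theorem}\label{thm:lag}
For every interference structure and all $1\le m\le T$, with $S=\lceil T/m\rceil$,
\[
\tfrac14R_1(S)\le R_m(T)\le4R_1(S).
\]
\end{theorem}

For the upper bound, each assignment of a procedure for one lag is held for $m$ periods. The lower bound shows that no schedule does substantially better. Any interaction between interference and carryover is therefore already present at $m=1$.

\subsection{Two designs for one lag}

Take $m=1$, a horizon $S$, and a plan satisfying \eqref{eq:normal}. Fix $\epsilon\in(0,1/2]$, and let the $I_t$ be independent Bernoulli$(\epsilon)$ variables.

The \emph{renewal design} starts from a draw $(Z_0,\xi_0)$ of the plan. If $I_t=1$, then $(Z_t,\xi_t)$ is a fresh independent draw. Otherwise it equals $(Z_{t-1},\xi_{t-1})$. We assign $W_t=Z_t$. At a switch, only cells common to two independent draws are revealed. Their natural weight is a product, whose variance can be very large. We therefore choose a threshold $\kappa>0$, call the cells in $H=\{a:\Var(\xi_a)>\kappa\}$ \emph{heavy}, and discard them at switches:
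\begin{equation}\label{eq:renewal}
\hat\Theta=\sum_{t=1}^S\ip{\omega_t}{y_t},\qquad
\omega_{a,t}=\begin{cases}
\xi_{a,t}&a\notin H,\ I_t=0,\\
\xi_{a,t}\,\xi_{a,t-1}&a\notin H,\ I_t=1,\\
\xi_{a,t}(1-I_t)/(1-\epsilon)&a\in H.
\end{cases}
\end{equation}
These weights vanish outside $O_t$.

\begin{proposition}\label{prop:renewal}
We have $|H|\le Q/\kappa$, and the estimator \eqref{eq:renewal} satisfies
\[
\frac1S\,\E(\hat\Theta-\Theta)^2\le\frac{16Q}{\epsilon}+\epsilon\bigl(\kappa Q+8|H|^2\bigr)+4SB^2.
\]
It is unbiased if $B=0$.
\end{proposition}

The first term is the cost of keeping one sample for about $1/\epsilon$ periods, and the second is the cost of switching. With $\kappa=Q^{1/3}$, a switch costs $O(Q^{4/3})$. Balancing the two terms then gives $Q^{7/6}$.

The \emph{probing design} uses the switches to remove the bias of the plan. Along with each draw $(Z,\xi)$, draw an independent cell $\alpha$ with $\PP(\alpha=a)=(1-p_a)/B$; if $B=0$, any cell will do. Start the triple $(Z_t,\xi_t,\alpha_t)$ at the fictitious time $t=-2$, and renew it whenever $I_t=1$. For each cell $a$, fix an assignment $z(a)$ with $a\in O(z(a))$. We assign $W_t=z(\alpha_t)$ if $I_t=1$ or $I_{t-1}=1$, and $W_t=Z_t$ otherwise. Put $J_t=(1-I_t)(1-I_{t-1})(1-I_{t-2})$ and $J'_t=(1-I_t)I_{t-1}$, and let
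\begin{equation}\label{eq:probe}
\hat\Theta=\sum_{t=1}^S\left\{\frac{J_t\ip{\xi_t}{y_t}}{(1-\epsilon)^3}+\frac{J'_t\,B\,y_{\alpha_t,t}}{\epsilon(1-\epsilon)}\right\}.
\end{equation}
Only revealed outcomes appear here. If $J_t=1$ then $W_{t-1}=W_t=Z_t$, and if $J'_t=1$ then $W_{t-1}=W_t=z(\alpha_t)$.

\begin{proposition}\label{prop:probe}
The estimator \eqref{eq:probe} is unbiased, and $\Var(\hat\Theta)\le CS\{(Q+B^2)/\epsilon+\epsilon n^2\}$.
\end{proposition}

\subsection{The price of carryover}

We can now state the two main results. Define
\[
\Gamma(n,D)=\min\bigl\{(nD)^{1/6},\ (n/D)^{1/2}\bigr\}.
\]
Its largest value is $n^{1/4}$, reached at $D=\sqrt n$.

\begin{theorem}\label{thm:upper}
Consider any interference structure and any $1\le m\le T$. Let $S=\lceil T/m\rceil$, and let $r=R_0(1)$ be the minimax risk of a one-period experiment. Then
\begin{align}
\tfrac14R_0(S)&\le R_m(T)\le C\min\{S,\Gamma(n,D(S))\}\,R_0(S),\label{eq:main}\\
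\frac{r}{128\,S}&\le R_m(T)\le\min\Bigl\{r,\ \frac{C\sqrt r}{S}\Bigr\}.\label{eq:single}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $n$ and every $D_0\in[1,n]$ there is an undirected graph on $n$ units whose total effect has the following properties. First, $cD_0\le D(S)\le CD_0$ for all $S$. Second, for all $1\le m\le T$, with $S=\lceil T/m\rceil$,
\begin{equation}\label{eq:lower}
R_m(T)\ge c\min\Bigl\{S,\ \frac{\Gamma(n,D_0)}{\log(en)}\Bigr\}R_0(S).
\end{equation}
There is also an interference structure on $n$ units for which both statements hold with the logarithm removed.
\end{theorem}

The bounds \eqref{eq:single} compare a panel with a standard experiment. A long panel always gains from its length, but the constant in front of $1/S$ can deteriorate from $r$ to $\sqrt r$. By Theorem~\ref{thm:lower}, this happens, up to a logarithm, on a network with $r$ of any given order between $n^{-1/2}$ and $1$. For $D_0=\sqrt n$ and $m=1$, a panel of $n^{1/4}/\log n$ periods is no better than a single period, up to a constant. Table~\ref{tab:rates} shows pairs of structures that are equally hard without carryover and very different with it.

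\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Interference & No carryover & Carryover of order $m$\\
\midrule
None & $1/(nT)$ & $m/(nT)$\\
Theorem~\ref{thm:lower} with $D_0=1$ & $1/(nT)$ & $m/(n^{5/6}T)$\\
Groups of size $\sqrt n$ & $1/(n^{1/2}T)$ & $m/(n^{1/2}T)$\\
Theorem~\ref{thm:lower} with $D_0=\sqrt n$ & $1/(n^{1/2}T)$ & $m/(n^{1/4}T)$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for the total effect when $T/m\ge n^{1/4}$. The last entries of the second and fourth rows are exact up to a factor $\log n$.}
\label{tab:rates}
\end{table}

The graphs are built from a projective plane of order $q$. We delete about half of the points and half of the lines at random, and keep the incidence graph of the rest. The points of a \emph{deleted} line have disjoint neighborhoods, so they can be randomized independently. A random deleted line is also a representative sample of about $q$ points, which gives risk of order $1/q$ per period.

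We prove that these are essentially the only ways to observe many points in both arms. Two lines share just one point, so under carryover a change of line costs a nearly uninformative period. Staying on one line for $L$ periods repeats the same sampling error $L$ times. Up to logarithms, the cost per period is $1/L+L/q$, which is at least $q^{-1/2}$. Random deletion from finite geometries is a standard device in Ramsey theory; see, for example, Mubayi and Verstra\"ete (2024).

\begin{remark}
Multiplying all potential outcomes by $\delta\in(0,1]$ multiplies the lower bound by $\delta^2$. The resulting outcomes have carryover effects of size at most $2\delta$, and they are $2\delta$-weakly stable in the sense of Han, Bojinov and Basse (2021). For fixed $\delta$, neither restriction removes the polynomial gap.
\end{remark}

\subsection{Overlap and stratified interference}

The loss is small whenever a good one-period design has adequate overlap.

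\begin{proposition}\label{prop:overlap}
Suppose a one-period design gives every unit each of the exposures $k$ and $k'$ with probability at least $\eta$. Let $v$ be the worst-case variance of its Horvitz--Thompson estimator of the one-period contrast. Then for $1\le m\le T$ there is a procedure that is unbiased for $\bar\tau$ and has variance at most
\[
\frac{210\,m\,v}{T\sqrt\eta}.
\]
The order $\eta^{-1/2}$ cannot be improved in general. If $\eta\ge c$ and $v\le Cr$, then $R_m(T)$ is of order $mr/T$.
\end{proposition}

\begin{example}[Stratified interference]
Consider the total effect when the graph consists of disjoint cliques of sizes $n_1,n_2,\dots$. Assigning whole groups by fair coins gives $\eta=1/2$ and $v\le4\sum_l n_l^2/n^2$. Conversely, give the outcomes a common independent random sign for each group and arm. Each group has an unobserved arm, so $r\ge\sum_l n_l^2/n^2$. Hence $R_m(T)$ is of order $m\sum_l n_l^2/(n^2T)$, whatever the group sizes.
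\end{example}

\section{Conclusion}\label{sec:conclusion}

Carryover can aggravate population interference in a way that no design or estimator repairs. The first lag accounts for the whole interaction, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give its largest possible size at every level of interference. When a design with good overlap is rate-optimal, the interaction disappears.

Several questions remain. Our hard networks are specially constructed, and we do not claim that observed networks resemble them. A simple formula for $R_1(S)$ on a given network is still missing, and we do not know whether the logarithm in \eqref{eq:lower} is needed for the total effect. Our designs can be applied to any given plan, but we do not provide an efficient way to find the best plan. Finally, we have studied mean squared error for sustained exposures. Limit distributions and contrasts between changing exposure histories are left open.

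\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.
\item Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023). Design and analysis of switchback experiments. \emph{Management Science} 69, 3759--3777.
\item Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. arXiv:1911.03605.
\item Chen, Q., Li, B., Qin, Y. and Ma, J. (2026). COSTA: Covariance-optimized design and causal inference under network-temporal interference. arXiv:2609.02032.
\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.
\item Han, K. W., Bojinov, I. and Basse, G. (2021). Population interference in panel experiments. arXiv:2103.00553.
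\item Jia, S., Kallus, N. and Yu, C. L. (2023). Clustered switchback designs for experimentation under spatio-temporal interference. arXiv:2312.15574.
\item Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. arXiv:0908.3108.
\item Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\item Kandiros, V., Pipis, C., Daskalakis, C. and Harshaw, C. (2024). The conflict graph design: Estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.
\item Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\item Mubayi, D. and Verstra\"ete, J. (2024). A note on pseudorandom Ramsey graphs. \emph{Journal of the European Mathematical Society} 26, 153--161.
\item Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software} 9, 141--160.
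\item Ni, T., Bojinov, I. and Zhao, J. (2023). Design of panel experiments with spatial and temporal interference. SSRN 4466598.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Rietz, R. E. (1974). A proof of the Grothendieck inequality. \emph{Israel Journal of Mathematics} 19, 271--276.
\item Ugander, J., Karrer, B., Backstrom, L. and Kleinberg, J. (2013). Graph cluster randomization: Network exposure to multiple universes. \emph{Proceedings of KDD}, 329--337.
\item Yu, H., Ma, W. and Liu, H. (2025). Minimax optimal design with spillover and carryover effects. arXiv:2501.14602.
\end{list}}

\appendix
\numberwithin{equation}{section}

\section{Proofs of the general bounds}

Write $V_m(T)=n^2T\,R_m(T)$. Then $TV_m(T)$ is the minimax risk for $\Theta$, and $V_0(T)=nD(T)$. We use four standard facts.

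\begin{enumerate}
\item[(F1)] By semidefinite duality, $Q=\max_\Sigma\tr\{\Sigma\Cov(\xi)\}$. The maximum is over correlation matrices, that is, positive semidefinite matrices with unit diagonal.
\item[(F2)] Suppose a real function on the product of a convex set and a compact convex set is affine in each argument and continuous in the second. Then the infimum over the first and the maximum over the second can be exchanged (Fan, 1953).
\item[(F3)] Let $x_1,\dots,x_j$ belong to a finite-dimensional space of centered jointly Gaussian variables. The $L^2$ projection of a function of $x_1,\dots,x_j$ onto that space lies in their span. This holds because the orthogonal complement of the span is independent of $x_1,\dots,x_j$.
\item[(F4)] Put a prior with finite support on the outcomes. Given the seed, a procedure produces a given feasible record of observations exactly when the revealed entries take the recorded values. So even for an adaptive procedure, the posterior is the prior conditioned on those entries. The worst-case risk is at least the expected posterior variance.
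\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Draw $(Z_t,\xi_t)$ independently from a plan, assign $W_t=Z_t$, and use $\sum_t\ip{\xi_t}{y_t}$. The risk for $\Theta$ is at most $TQ+T^2B^2$, so $V_0(T)\le\Phi(T)$.

One plan picks a uniform cell, reveals it, and gives it weight $2n$. It has $B=0$ and $\Cov(\xi)\preceq2nI$, so $\Phi(T)\le4n^2$. Under the prior of independent uniform signs, at least $nT$ entries remain unrevealed, so $V_0(T)\ge n$ by (F4). This proves $1\le D(T)\le4n$.

Now fix a procedure whose error $\mathcal E=\hat\Theta-\Theta$ satisfies $\E\mathcal E^2\le Tv$ for all outcomes. We must show that $\Phi(T)\le32v$. Fix a correlation matrix $\Sigma$ and a vector $u\in[-1,1]^{\cC}$.

\emph{Step 1: a family of priors.} Let $\chi\sim\mathcal N(0,\Sigma)$, $\chi'\sim\mathcal N(0,I)$ and $\gamma\sim\mathcal N(0,1)$ be independent, and put
\[
x_a=\chi_a+\gamma u_a+(1-u_a^2)^{1/2}\chi'_a.
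\]
Then $\Var(x_a)=2$, $\Cov(x)\succeq\Sigma$ and $\E[\gamma x]=u$. Let $P$ be the law of $\sign(x)$. Writing $\gamma_\pm$ for the positive and negative parts of $\gamma$, define probability measures on $\{-1,1\}^{\cC}$ by
\[
P_\pm(\cdot)=\sqrt{2\pi}\,\E\bigl[\gamma_\pm1\{\sign(x)\in\cdot\}\bigr],\qquad
P_\theta=\tfrac12\{P+\theta P_++(1-\theta)P_-\},\quad0\le\theta\le1.
\]
Let $\psi(\theta)$ be the mean of $\mathcal E$ when $y_1,\dots,y_T$ are independent with law $P_\theta$. It is a polynomial bounded in absolute value by $\sqrt{Tv}$ on $[0,1]$. By the mean value theorem we can fix $\theta$ with $|\psi'(\theta)|\le2\sqrt{Tv}$.

\emph{Step 2: extracting one period.} Under this prior, let $\mathcal F_t$ be generated by $U,y_1,\dots,y_t$. Let $\mathcal E^{t,y}$ be the error when $y_t$ is replaced by $y$, and set
\[
\delta_t(y)=\E[\mathcal E^{t,y}\mid\mathcal F_{t-1}]-\E[\mathcal E\mid\mathcal F_{t-1}].
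\]
The variables $\delta_t(y_t)$ are the martingale differences of $\mathcal E$. This fact and the product rule for derivatives give
\[
\sum_t\E\int\delta_t^2\,dP_\theta\le Tv,\qquad
\psi'(\theta)=\frac12\sum_t\E\int\delta_t\,d(P_+-P_-).
\]
Choose $t$ uniformly from $\{1,\dots,T\}$. Take $\mathcal R=(t,U,y_1,\dots,y_{t-1})$ independent of $(\chi,\chi',\gamma)$, and write $\delta=\delta_t$ and $Z=W_t$. Both are determined by $\mathcal R$. Since $P\le2P_\theta$,
\begin{equation}\label{eq:delta}
\E\,\delta(\sign x)^2\le2v,\qquad
\bigl|\E[\gamma\,\delta(\sign x)]\bigr|=\frac{2|\psi'(\theta)|}{T\sqrt{2\pi}}\le\sqrt{\frac{8v}{\pi T}}.
\end{equation}
The run of the procedure depends on $y_t$ only through its coordinates in $O(W_t)$. Hence $f(y)=\delta(y)+\ip{\one}{y}$ depends on $y$ only through its coordinates in $O(Z)$.

\emph{Step 3: linearizing.} Given $\mathcal R$, project $f(\sign x)$ onto the linear span of the coordinates of $(\chi,\chi',\gamma)$. By (F3), the projection is $\pi^{-1/2}\ip{\xi}{x}$ for some $\xi$ supported on $O(Z)$. Take the $\xi$ of least norm. It is square-integrable, since $O(Z)$ takes finitely many values, so $(Z,\xi)$ is a plan.

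The projection of $\sign(x_a)$ is $x_a\E|x_a|/2=\pi^{-1/2}x_a$. Thus the projection of $\delta(\sign x)$ is $\pi^{-1/2}\ip{\xi-\one}{x}$. Projection does not increase the second moment, and it preserves the inner product with $\gamma$. So \eqref{eq:delta} yields
\[
\E(\xi-\one)^\top\Sigma(\xi-\one)\le2\pi v,\qquad\ip{\E\xi-\one}{u}\le\sqrt{8v/T}.
\]

\emph{Step 4: one plan for all $(\Sigma,u)$.} Consider
\[
\frac{\E(\xi-\one)^\top\Sigma(\xi-\one)}{2\pi v}+\frac{\ip{\E\xi-\one}{u}}{\sqrt{8v/T}}.
\]
This is affine under mixtures of plans, and it is linear in $(\Sigma,u)$. For each $(\Sigma,u)$ we have found a plan that makes it at most $2$. By (F2) and (F1), the infimum over plans of $Q/(2\pi v)+B/\sqrt{8v/T}$ is at most $2$. Therefore
\[
\Phi(T)\le v\max\{2\pi a_1+8a_2^2:\ a_1,a_2\ge0,\ a_1+a_2\le2\}=32v.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lag}]
For the upper bound, split the periods into $S$ blocks of length $m$, the last possibly shorter. Use one assignment $z_s$ throughout block $s$. The cells in $O(z_{s-1})\cap O(z_s)$, or in $O(z_1)$ when $s=1$, are revealed in every period of that block. We can thus run any one-lag procedure on the vectors $m^{-1}\sum_{t\in\text{block }s}y_t\in[-1,1]^{\cC}$ and multiply its estimate of the total by $m$. This gives $R_m(T)\le(mS/T)^2R_1(S)\le4R_1(S)$.

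For the lower bound, let $\beta=\lceil m/2\rceil$, so that $2\beta\le m+1$ and $\beta S\ge T/2$. We also have $\beta S\le T$. This is clear if $S=1$, and if $S\ge2$ then $(m+1)S/2\le(S-1)m+1\le T$.

Given outcomes $y'_1,\dots,y'_S$ for the one-lag problem, set $y_t=y'_s$ for $(s-1)\beta<t\le s\beta$, and $y_t=0$ for $t>\beta S$. Consider any procedure for order $m$, and let $z_s=W_{(s-1)\beta+1}$. For $t$ in block $s\ge2$ we have $t-m\le s\beta-m\le(s-2)\beta+1$, and so
\[
O_t\subseteq O(z_{s-1})\cap O(z_s).
\]
Similarly, $O_t\subseteq O(z_1)$ in the first block. The assignment $z_s$ is determined before block $s$ begins. A one-lag experimenter who plays $z_s$ in period $s$ therefore sees enough to simulate all of block $s$. Dividing the simulated estimate of the total by $\beta$ gives $R_1(S)\le\{T/(\beta S)\}^2R_m(T)\le4R_m(T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renewal}]
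Let $K=\Cov(\xi)\preceq\diag(\lambda)$ with $\sum_a\lambda_a=Q$. Since $\tr K\le Q$, we have $|H|\le Q/\kappa$. Put $\zeta_t=\xi_t-p$ and $I=(I_1,\dots,I_S)$. Expanding \eqref{eq:renewal} gives $\hat\Theta=X_0+X_1+X_2$, where
\begin{align*}
X_0&=\sum_{t=1}^S\Bigl[\sum_{a\notin H}\{p_a-I_tp_a(1-p_a)\}y_{a,t}+\frac{1-I_t}{1-\epsilon}\sum_{a\in H}p_ay_{a,t}\Bigr],\\
X_1&=\sum_{t=0}^S\ip{\zeta_t}{x_t},\qquad
X_2=\sum_{t=1}^SI_t\sum_{a\notin H}\zeta_{a,t}\zeta_{a,t-1}y_{a,t}.
\end{align*}
Here, omitting terms with $y_0$ or $y_{S+1}$,
\[
x_{a,t}=\begin{cases}(1-I_t+I_tp_a)y_{a,t}+I_{t+1}p_ay_{a,t+1}&a\notin H,\\(1-I_t)y_{a,t}/(1-\epsilon)&a\in H.\end{cases}
\]
Thus $x_t$ is a function of $I$, and $\|x_t\|_\infty\le2$.

Given $I$, the vectors $\zeta_t$ are constant between switches, and are independent and centered across runs. So $X_1$ and $X_2$ have conditional mean zero. They are also conditionally orthogonal, because each term of $X_1X_2$ contains some draw exactly once. The three variances therefore add.

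The variable $X_0$ is affine in the independent $I_t$, with coefficients of absolute value at most $B+2|H|$. Hence $\Var(X_0)\le S\epsilon(2B^2+8|H|^2)$. Also $|\E X_0-\Theta|\le(1+\epsilon)SB$, which proves unbiasedness when $B=0$.

By Cauchy--Schwarz, $|x_s^\top Kx_t|\le4Q$. Periods $s$ and $t$ lie in the same run with probability $(1-\epsilon)^{|s-t|}$. Hence
\[
\E X_1^2\le4Q\sum_{s,t=0}^S(1-\epsilon)^{|s-t|}\le\frac{16SQ}{\epsilon}.
\]

The terms of $X_2$ at two different switches are conditionally orthogonal, since the later one contains a fresh draw. Let $\circ$ denote the entrywise product. The Schur product theorem gives $K\circ K\preceq\diag(\lambda)\circ K$. The term at a switch $t$ therefore has conditional second moment
\[
\sum_{a,a'\notin H}K_{aa'}^2\,y_{a,t}y_{a',t}\le\sum_{a\notin H}\lambda_aK_{aa}\le\kappa Q.
\]
So $\E X_2^2\le S\epsilon\kappa Q$. We add the three variances and the squared bias, and note that $2\epsilon SB^2+(1+\epsilon)^2S^2B^2\le4S^2B^2$.
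\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Given the switch indicators, $\ip{\xi_t}{y_t}$ has mean $\ip{p}{y_t}$, and $By_{\alpha_t,t}$ has mean $\ip{\one-p}{y_t}$. Since $\E J_t=(1-\epsilon)^3$ and $\E J'_t=\epsilon(1-\epsilon)$, the estimator is unbiased. Write it as
\[
\sum_t\frac{J_t\ip{\xi_t-p}{y_t}}{(1-\epsilon)^3}+\sum_t\frac{J_t\ip{p}{y_t}}{(1-\epsilon)^3}+\sum_t\frac{J'_tBy_{\alpha_t,t}}{\epsilon(1-\epsilon)}.
\]
The first sum has variance at most $CSQ/\epsilon$, by the argument used for $X_1$. In the second sum, terms more than two periods apart are independent, $\Var(J_t)\le3\epsilon$, and $|\ip{p}{y_t}|\le2n$. Its variance is at most $CS\epsilon n^2$.

In the third sum, term $t$ is a function of $I_{t-1}$, $I_t$ and the fresh draw made at time $t-1$. So terms more than one period apart are independent. Each has second moment at most $2B^2/\epsilon$, and the variance of the sum is at most $6SB^2/\epsilon$. The variance of $\hat\Theta$ is at most three times the total of these bounds.
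\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $D=D(S)$. Theorem~\ref{thm:lag} gives $R_m(T)\ge R_1(S)/4\ge R_0(S)/4$. Theorem~\ref{thm:pure} gives $n^2r\le\Phi(1)\le\Phi(S)\le32nD$, that is,
\begin{equation}\label{eq:rD}
r\le32D/n=32S\,R_0(S).
\end{equation}
Both lower bounds follow. The upper bounds come from three procedures.

First, hold one assignment throughout, and apply a one-period procedure to $T^{-1}\sum_ty_t$. This gives $R_m(T)\le r\le32S\,R_0(S)$.

Second, choose a plan with $Q+B^2\le33n^2r$, which exists by Theorem~\ref{thm:pure}. Use the probing design with $\epsilon=\sqrt r/4$, which is at most $1/2$ because $r\le4$. Proposition~\ref{prop:probe}, Theorem~\ref{thm:lag} and \eqref{eq:rD} give
\[
R_m(T)\le\frac{C\sqrt r}{S}\le\frac{C\sqrt{D/n}}{S}=C(n/D)^{1/2}R_0(S).
\]

Third, put $V=33nD\ge1$ and choose a plan with $Q+SB^2\le V$. Use the renewal design with $\kappa=V^{1/3}$ and $\epsilon=V^{-1/6}/2$. Then $|H|\le V^{2/3}$, and Proposition~\ref{prop:renewal} gives
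\[
V_1(S)\le32V^{7/6}+\tfrac92V^{7/6}+4V\le41V^{7/6}.
\]
Since $V_0(S)=nD$, Theorem~\ref{thm:lag} yields $R_m(T)\le C(nD)^{1/6}R_0(S)$.
\end{proof}

\section{Proofs of the sharpness results}

Let $q$ be a power of two larger than a sufficiently large absolute constant. The projective plane over the field with $q$ elements has $N=q^2+q+1$ points and $N$ lines. Every line has $q+1$ points, and every point is on $q+1$ lines. Two distinct points lie on exactly one line, and two distinct lines meet in exactly one point. Expanding the square shows that any function $f$ on the points, with average $\bar f$, satisfies
\begin{equation}\label{eq:plane}
\sum_{\ell}\Bigl\{\sum_{x\in\ell}(f_x-\bar f)\Bigr\}^2=q\sum_x(f_x-\bar f)^2\le q\|f\|_2^2.
\end{equation}

\subsection{The network}

\begin{lemma}\label{lem:geometry}
Let $s=8\lceil10\log_2N\rceil$. The points and lines can be marked as retained or deleted so that the following hold.
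\begin{enumerate}
\item[(i)] Every line has at least $(q+1)/4$ retained points and at least $(q+1)/4$ deleted points. Every point is on at least $(q+1)/4$ deleted lines.
\item[(ii)] Suppose $A$ and $A'$ are disjoint sets of points, $|A'|\ge s$, and every line joining a point of $A$ to a point of $A'$ is deleted. Then some line contains all but at most $2s^2$ points of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Delete each point and each line independently with probability $1/2$. By Hoeffding's inequality, (i) fails with probability at most $3Ne^{-(q+1)/8}$.

Given a set $F$ of $s$ points, call a point $x\notin F$ \emph{spread} if at least $s/4$ lines through $x$ meet $F$. Consider $s/8$ distinct spread points, taken in some order. Fewer than $s/8$ of the lines through any one of them contain an earlier one. So each contributes at least $s/8$ new lines to $F$, for a total of at least $s^2/64$. The probability that all these lines are deleted, for some $F$ and some choice of $s/8$ spread points, is at most
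\[
N^{9s/8}\,2^{-s^2/64}\le N^{-s/8}.
\]
For large $q$ we can therefore fix a marking that satisfies (i) and has no such configuration.

Let $A,A'$ be as in (ii), and choose $F\subseteq A'$ of size $s$. Fewer than $s/8$ points of $A$ are spread. At most one line contains more than $s/2$ points of $F$, since two such lines would cover at least $s+1$ points. Call this line $\ell_0$, or let $\ell_0$ be arbitrary if there is none. It remains to count the points $x\notin F\cup\ell_0$ that are not spread.

For such an $x$, the lines through $x$ partition $F$ into fewer than $s/4$ classes, of sizes $\nu_i\le s/2$. Hence $\nu:=\sum_i(\nu_i-1)>3s/4$. Consider ordered pairs of two-point subsets of $F$ that span two distinct lines through $x$. Their number is
\[
\sum_{i\ne i'}\binom{\nu_i}{2}\binom{\nu_{i'}}{2}\ge\sum_i(\nu_i-1)\{\nu-(\nu_i-1)\}\ge\nu(\nu-s/2)\ge\frac{3s^2}{16}.
\]
Each such pair determines $x$, and there are at most $s^4/4$ pairs in all. So there are at most $4s^2/3$ such points $x$. Finally, $4s^2/3+s/8\le2s^2$.
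\end{proof}

By (i) and double counting, there are at least $N/4$ retained points, at least $N/4$ deleted points and at least $N/4$ deleted lines. Let $G_q$ be the graph whose vertices are the retained points and retained lines, with each point adjacent to the lines through it.

\begin{lemma}\label{lem:plan}
The total effect on $G_q$ has a plan with $B=0$ and $\Cov(\xi)\preceq CqI$.
\end{lemma}

\begin{proof}
Independently choose a uniform deleted line $\ell^*$ and a uniform deleted point $x^*$. Toss independent fair coins $\sigma_x\in\{0,1\}$ for the points $x\in\ell^*$, and $\sigma'_\ell\in\{0,1\}$ for the lines $\ell$ through $x^*$. Each retained line receives as its treatment the coin of the point where it meets $\ell^*$. Each retained point $x$ receives the coin $\sigma'_{xx^*}$ of the line joining it to $x^*$.

If $x\in\ell^*$ is retained, all its neighbors receive $\sigma_x$. Put $\mu_x=1/\PP(x\in\ell^*)$, which is at most $4(q+1)$ by (i), and define
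\[
\xi_{(x,k)}=4\mu_x\,1\{x\in\ell^*,\ \sigma_x=\sigma'_{xx^*}=1\}.
\]
Define $\xi_{(x,k')}$ in the same way with both coins equal to $0$. Define the weights of the retained lines by exchanging the roles of points and lines. All weights have mean one and vanish on unrevealed cells.

The cells fall into four groups, by vertex type and exposure. It suffices to bound the covariance within each group, at the cost of a factor of four. By symmetry, consider $X=\sum_x\xi_{(x,k)}y_x$, where $y$ is any real vector on the retained points, extended by zero.

Condition on $(\ell^*,x^*)$. The term of $x\in\ell^*$ has variance $3\mu_x^2y_x^2$. If $x^*\notin\ell^*$, the lines $xx^*$ are distinct and the terms are independent. If $x^*\in\ell^*$, the variance of the sum is at most $q+1$ times the sum of the variances. Given $\ell^*$, the second case has probability at most $4(q+1)/N$. Hence
\[
\E\Var(X\mid\ell^*,x^*)\le3\Bigl\{1+\frac{4(q+1)^2}{N}\Bigr\}\sum_x\mu_xy_x^2\le Cq\|y\|_2^2.
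\]
The conditional mean is $\sum_{x\in\ell^*}f_x$ with $f_x=\mu_xy_x$. No line is chosen with probability above $4/N$. By \eqref{eq:plane}, the variance of the conditional mean is at most $(4q/N)\|f\|_2^2\le Cq\|y\|_2^2$.
\end{proof}

\subsection{The lower bound}

The next lemma is a sequential form of the usual two-point bound for a mean. Kandiros, Harshaw and S\"avje (2026) prove a related bound for one period. An \emph{array of level $d$} is a random vector in $\{-1,1\}^M$ generated as follows. Draw a uniform sign $\sigma$. Given $\sigma$, let the entries be independent with mean $\sigma/\sqrt{20d}$.

\begin{lemma}\label{lem:coin}
Let $d$ be an integer with $1\le d\le M/2$. Suppose the entries of an array of level $d$ are inspected one at a time. Each decision to inspect an entry or to stop may depend on the values seen so far and on a random element independent of the array. Let $J$ be the number of entries inspected. Then the expected posterior variance of the sum of all entries is at least
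\[
\frac{M^2}{80d}\Bigl\{\PP(J\le d)-\frac14\Bigr\}.
\]
\end{lemma}

\begin{proof}
Given $\sigma$, the inspected values, in order, form an initial segment of an independent and identically distributed sequence. Let $\pi_i$ be the posterior mean of $\sigma$ after $i$ terms of this sequence. In the filtration that also includes the independent random element, $\pi_i$ is a martingale and $J$ is a stopping time. Conditioning on $\sigma$ shows that the posterior variance of the sum is at least $(M-J)^2(1-\pi_J^2)/(20d)$. Its expectation is therefore at least
\[
\frac{M^2}{80d}\bigl\{\PP(J\le d)-\E\pi_{\min(J,d)}^2\bigr\}.
\]
Optional stopping gives $\E\pi_{\min(J,d)}^2\le\E\pi_d^2\le\E|\pi_d|$. The last quantity is the total variation distance between the laws of $d$ terms under $\sigma=1$ and under $\sigma=-1$. Each of these laws has $\chi^2$ divergence $\{1+1/(20d)\}^d-1$ from the uniform law. Total variation is at most half the square root of this divergence. The triangle inequality gives $\E|\pi_d|\le(e^{1/20}-1)^{1/2}<1/4$.
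\end{proof}

\begin{lemma}\label{lem:switch}
Let $\mathcal X$ be a set of $M\ge N/4$ points of the plane. Suppose that in some interference structure each $x\in\mathcal X$ is represented by its own $b$ units, which receive $k$ together and receive $k'$ together. Let $A(w)$ and $A'(w)$ be the sets of points whose units receive $k$ and $k'$ under $w$.

Let $h\ge0$ be an integer with $j:=2h+1\le q$. Suppose that whenever $|A'(w)|>j$, some line contains all but at most $h$ points of $A(w)$. Then for all $S$,
\[
V_0(S)\ge c\,b^2q^3,\qquad V_1(S)\ge c\,b^2q^3\min\{S,\sqrt{q/j}\}.
\]
\end{lemma}

\begin{proof}
Let $L=1$ if $m=0$, and $L=\min\{S,\lfloor\sqrt{q/j}\rfloor\}$ if $m=1$. Form $\lfloor S/L\rfloor$ disjoint windows of $L$ consecutive periods.

\emph{The prior.} All arrays are indexed by $\mathcal X$ and are independent. Each window has one \emph{slow} array $\bar u$ of level $3q$. Each period $t$ in a window has two \emph{fast} arrays $u_t$ and $u'_t$ of level $j$. Both levels are at most $M/2$ when $q\ge24$. For a unit $i$ representing $x$, set
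\[
y_{(i,k),t}=\tfrac12\{\bar u(x)+u_t(x)\},\qquad y_{(i,k'),t}=\tfrac12u'_t(x).
\]
All other outcomes are zero.

Let $A_t$ and $A'_t$ be the sets of points whose $k$-cells and $k'$-cells are revealed in period $t$. We show the experimenter both $\bar u(x)$ and $u_t(x)$ for $x\in A_t$, and $u'_t(x)$ for $x\in A'_t$. This can only lower the risk. By (F4), the arrays remain independent under the posterior, and each is conditioned only on its own revealed entries. Write $\mathcal V(u)$ for the expected posterior variance of the sum of an array $u$. The risk for $\Theta$ is at least the sum over windows of
\begin{equation}\label{eq:window}
\frac{b^2}{4}\Bigl[L^2\,\mathcal V(\bar u)+\sum_{t\text{ in the window}}\{\mathcal V(u_t)+\mathcal V(u'_t)\}\Bigr].
\end{equation}
Lemma~\ref{lem:coin} applies to each array, with the seed and all other arrays as the independent random element.

Call period $t$ \emph{poor} if $|A_t|\le j$ or $|A'_t|\le j$. Fix a window, and let $\rho$ be the probability that it contains a poor period.

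\emph{Windows with a poor period.} The arrays $u_t$ and $u'_t$ are inspected only in period $t$, and the sets $A_t$ and $A'_t$ do not depend on them. Applying Lemma~\ref{lem:coin} conditionally on the independent random element gives
\[
\mathcal V(u_t)+\mathcal V(u'_t)\ge\frac{M^2}{80j}\cdot\frac34\,\PP(t\text{ is poor}).
\]
These probabilities sum to at least $\rho$ over the window.

\emph{Windows with no poor period.} In this case $|A'(W_t)|\ge|A'_t|>j$ for every $t$ in the window. So some line $\ell_t$ contains all but at most $h$ points of $A(W_t)$.

Suppose $t-1$ and $t$ both belong to the window, which requires $m=1$. Then $A_t=A(W_{t-1})\cap A(W_t)$ has at least $2h+2$ points. At least two of them lie on both $\ell_{t-1}$ and $\ell_t$, so $\ell_{t-1}=\ell_t$.

One line therefore serves the whole window, and at most $q+1+Lh\le3q$ entries of $\bar u$ are revealed. Here we used $Lh\le\sqrt{qj}\le q$. Lemma~\ref{lem:coin} gives
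\[
\mathcal V(\bar u)\ge\frac{M^2}{240q}\Bigl(\frac34-\rho\Bigr).
\]

\emph{Combining the cases.} Since $1/j\ge L^2/q$, the quantity \eqref{eq:window} is at least
\[
\frac{b^2M^2L^2}{320q}\Bigl\{\frac13\Bigl(\frac34-\rho\Bigr)+\frac{3\rho}4\Bigr\}\ge\frac{b^2M^2L^2}{1280q}.
\]
There are at least $S/(2L)$ windows, and $M\ge q^2/4$. Hence $V_m(S)\ge cb^2q^3L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Lambda=\Gamma(n,D_0)^2=\min\{(nD_0)^{1/3},n/D_0\}$, and let $\Lambda_0$ be a large absolute constant.

\emph{Bounded $\Lambda$.} If $\Lambda<\Lambda_0$, then $D_0\ge n/\Lambda_0^3$. Take the complete graph. At most one arm is revealed in each period, so a common independent sign for each arm and period shows that $D(S)\ge n$. Also $D(S)\le4n$ by Theorem~\ref{thm:pure}. Since $\Gamma(n,D_0)$ is bounded, \eqref{eq:lower} holds without the logarithm by the lower bound in \eqref{eq:main}.

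\emph{Parameters.} Now let $\Lambda\ge\Lambda_0$. Choose a power of two $q\in(\Lambda/4,\Lambda/2]$, and let $b=\lfloor(nD_0/\Lambda^3)^{1/2}\rfloor\ge1$. Then
\begin{equation}\label{eq:parameters}
\frac{nD_0}{256}\le b^2q^3\le nD_0,\qquad 2Nb\le\Lambda^2b\le(nD_0\Lambda)^{1/2}\le n.
\end{equation}

\emph{The total effect.} Replace each vertex of $G_q$ by a clique of $b$ copies, and join all copies of adjacent vertices. By \eqref{eq:parameters} this uses at most $n$ units. Let the remaining units be isolated.

Give each copy the treatment and weights of its vertex in Lemma~\ref{lem:plan}. The resulting weights occupy at most $4Nb$ cells and have covariance at most $CbqI$. Assign the isolated units by independent fair coins, with Horvitz--Thompson weights. This plan has $B=0$ and $Q\le Cb^2q^3+4n\le CnD_0$. By Theorem~\ref{thm:pure}, $D(S)\le CD_0$ for all $S$.

For the lower bounds, let $\mathcal X$ be the set of retained points. The copies of a point share one closed neighborhood, so they receive the same exposure. The sets $A(w)$ and $A'(w)$ are disjoint. If $x\in A(w)$ and $x'\in A'(w)$, the line joining them must be deleted, since otherwise its copies would be both treated and untreated.

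By Lemma~\ref{lem:geometry}(ii), the hypothesis of Lemma~\ref{lem:switch} holds with $h=2s^2$. Indeed, $j=4s^2+1$ satisfies $s\le j\le C\log^2q\le q$ for large $q$. Lemma~\ref{lem:switch} and \eqref{eq:parameters} give $D(S)\ge cD_0$ and
\[
V_1(S)\ge c\,nD_0\min\{S,\sqrt\Lambda/\log(en)\}.
\]
Since $V_0(S)\le CnD_0$, Theorem~\ref{thm:lag} yields \eqref{eq:lower}.

\emph{General exposures.} Represent every point of the plane by $b$ units, and let the remaining units be isolated. Fix a map from the assignments of these $Nb$ units onto the pairs $(\ell,\sigma)$, where $\ell$ is a line and $\sigma\in\{k,k'\}^\ell$. Such a map exists because $N2^{q+1}\le2^N$. The units representing $x$ receive exposure $\sigma_x$ if $x\in\ell$, and a third exposure otherwise.

Choose $(\ell,\sigma)$ uniformly and use Horvitz--Thompson weights, which equal $2N/(q+1)$ on revealed cells. Consider $b=1$, one exposure, and a real vector $y$. The weighted sum has expected conditional variance $N\|y\|_2^2/(q+1)$ given $\ell$. By \eqref{eq:plane}, its conditional mean has variance at most $qN\|y\|_2^2/(q+1)^2$. So the covariance is at most $CqI$ for $b=1$, and $D(S)\le CD_0$ follows as before.

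Here $A(w)$ always lies on a line. Lemma~\ref{lem:switch} therefore applies with $h=0$ and $j=1$, which gives both lower bounds without the logarithm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
The Horvitz--Thompson plan has $B=0$ and $\Var(\xi_a)\le1/\eta$. Let $\Sigma$ be a correlation matrix, and let $\chi\sim\mathcal N(0,\Sigma)$ be independent of $\xi$. The projection of $\sign(\chi_a)$ onto the span of the coordinates of $\chi$ is $\sqrt{2/\pi}\,\chi_a$. Hence
\[
n^2v\ge\E\ip{\xi-\one}{\sign\chi}^2\ge\frac2\pi\tr\{\Sigma\Cov(\xi)\},
\]
and $Q\le\pi n^2v/2$ by (F1).

Apply Proposition~\ref{prop:renewal} with $\kappa=1/\eta$ and $\epsilon=\sqrt\eta/2$. Then $H$ is empty, the estimator is unbiased, and
\[
\Var(\hat\Theta)\le\frac{32.5\,SQ}{\sqrt\eta}\le\frac{52\,Sn^2v}{\sqrt\eta}.
\]
The blocking in the proof of Theorem~\ref{thm:lag} preserves unbiasedness and costs at most a factor of four. Since $S\ge T/m$, the stated bound follows. The last claim of the proposition then follows from \eqref{eq:single}.

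For sharpness, take the general exposure structure in the preceding proof, with $b=1$ and no isolated units. Its plan has $\eta=(q+1)/(2N)$ and $v\le C/q$. For $S\ge\sqrt q$, Lemma~\ref{lem:switch} gives $R_1(S)\ge c/(S\sqrt q)\ge cv/(S\sqrt\eta)$.
\end{proof}

\end{document}
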